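\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\sign}{sign}
\title{The Exact Noise Threshold of $\ell_p$-Norm Steepest Descent:\\
Optimality of PowerStep and Exponential Hardness Beyond It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Gradient descent tolerates any relative gradient error below 100\% in the Euclidean norm, but optimizers such as PowerStep, Signum and Muon are designed for other norms. We determine exactly how much error optimization can tolerate in these geometries. For errors in $\ell_q$, $1\le q\le2$, there is an explicit threshold $\tau$, equal to $1/2$ at $q=1$, about $0.634$ at $q=1.1$, and $1$ only at $q=2$. Below it, PowerStep with any fixed momentum finds an $\epsilon$-stationary point of a smooth function in $O(\epsilon^{-2})$ steps, independently of the dimension $d$. Between $\tau$ and $1$, the randomized query complexity is $e^{\Theta(d)}$, even for strongly convex functions of bounded condition number. For absolute error $\sigma$, the best gradient norm reachable with subexponentially many queries is $\sigma/\tau$, and PowerStep attains it. The results extend to arbitrary layerwise norms, among which only Euclidean geometry has no exponentially hard regime. The lower bound disguises an arbitrary Brouwer fixed-point problem as the inexact gradient of a convex function.
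\end{abstract}

\section{Introduction}

Optimizers for large models rarely act on exact gradients. Clipping, compression and low-precision storage all introduce errors that need not average to zero. In Euclidean geometry their effect is classical \citep{polyak}: gradient descent converges under any relative error below one, and an absolute error $\sigma$ leaves a gradient of norm about $\sigma$. Later work has sharpened these guarantees \citep{deklerk,ajalloeian,zhao}. However, Signum \citep{bernstein}, Powerball \citep{yuan} and Muon \citep{jordan} descend in other norms, and their dimension-free analyses measure error in the corresponding dual norms.

Consider PowerStep \citep{lu}, which stores one momentum buffer and iterates
\begin{equation}\label{eq:powerstep}
m_t=\gamma m_{t-1}+g_t,\qquad
\theta_t=\theta_{t-1}-\eta\,\Phi_\beta(m_t),\qquad
\Phi_\beta(x)=\sign(x)|x|^\beta .
\end{equation}
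Its gradient norm is $\ell_q$ with $q=1+\beta$. Assuming bounded gradients and a possibly biased error with $q$-th moment $\sigma^q$, Lu et al.\ bound the average of $\|\nabla f\|_q^q$ up to a residual $C_\beta\sigma^q$. At their recommended $\beta=0.1$, the constant is about $7\times10^4$, and their condition for removing the residual requires relative error below about $2\times10^{-5}$. They leave open sharper guarantees and the removal of bounded gradients, and they note that no matching lower bound is available.

The underlying question is how much error \emph{any} method can tolerate in a given geometry. One might expect the answer to be 100\% in every norm, because an estimate with relative error below one vanishes exactly where the gradient does. We show that this expectation fails, even for strongly convex objectives.

A related line of work bounds the objective gap of convex methods with inexact oracles \citep{devolder}. Exponential lower bounds are known when the oracle returns erroneous function \emph{values} \citep{singer,risteski}, and for Brouwer fixed points \citep{hirsch,babichenko,rubinstein}. \citet{dsz} transfer the latter to nonconvex--nonconcave min-max problems. We know of no earlier superpolynomial lower bound for strongly convex minimization from gradients of relative error below one. Our contributions are as follows:

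\begin{itemize}
\item \textbf{Optimal transform.} We associate a threshold $\tau\in[1/2,1]$ with every layerwise geometry and obtain by duality a transform that tolerates all errors below it. In $\ell_q$ this transform is the signed power, and no other coordinate-wise transform has the property.
\item \textbf{Convergence below the threshold.} With error $\sigma+\rho\|\nabla f\|_q$ and $\rho<\tau$, one momentum buffer reaches every gradient norm above $\sigma/(\tau-\rho)$ at a dimension-free rate. Bounded gradients are not needed, and $\beta=0$ is included.
\item \textbf{Hardness above the threshold.} Tolerating any larger relative error, or reaching any smaller gradient norm, takes $e^{\Omega(d)}$ queries. This holds for all randomized algorithms, with unlimited memory and unrestricted query points, on strongly convex functions of bounded condition number.
\end{itemize}

\section{Algorithm}

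We divide the parameters into $d$ blocks in $\R^n$. Fix a norm $\|\cdot\|$ on gradient blocks, with dual norm $\|\cdot\|_*$. We scale it so that $\|y\|\le|y|\le\|y\|_*$, where $|\cdot|$ is the Euclidean norm. Let $\beta\in[0,1]$, $q=1+\beta$ and $1/p+1/q=1$, and define the dual pair
\[
\|g\|_q=\Big(\sum_{i=1}^d\|g_i\|^q\Big)^{1/q},\qquad
\|\theta\|_p=\Big(\sum_{i=1}^d\|\theta_i\|_*^p\Big)^{1/p},
\]
with a maximum when $p=\infty$. The case $n=1$, with the absolute value, is the geometry of PowerStep. Matrix blocks with the nuclear norm and $q=1$ give the geometry of Muon.

\subsection{The Threshold of a Geometry}

Suppose an optimizer sees an estimate $c$ while the true gradient is a random vector $Y$ of mean zero. Then no direction is a descent direction on average. We define the threshold as the smallest relative error at which this can happen:
\begin{equation}\label{eq:tau}
\tau=\inf\left\{\left(\frac{\E\|Y-c\|^q}{\E\|Y\|^q}\right)^{1/q}:\ c\in\R^n,\ \E Y=0,\ Y\not\equiv0\right\}.
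\end{equation}
Here $Y$ ranges over finitely supported random vectors in $\R^n$. Taking $c=0$ gives $\tau\le1$. Since $\|c\|\le\E\|Y-c\|$, the triangle inequality gives $\tau\ge1/2$.

\subsection{A Robust Transform by Duality}

The obstruction in \eqref{eq:tau} is the only obstruction to descent.

\begin{lemma}[Robust transform]\label{lem:psi}
There is a Borel map $\psi:\R^n\to\R^n$ with $\psi(0)=0$ and $\|\psi(c)\|_*\le4\|c\|^\beta$ such that
\begin{equation}\label{eq:align}
\langle g,\psi(c)\rangle\ \ge\ \tau^q\|g\|^q-\|g-c\|^q\qquad\text{for all }g,c\in\R^n.
\end{equation}
For $n=1$ one can take $\psi=\lambda\Phi_\beta$ with a constant $\lambda\in[1/4,4]$.
\end{lemma}

\begin{lemma}[Value of the threshold]\label{lem:value}
\leavevmode
\begin{enumerate}
\item[(i)] If $q=1$, then $\tau=1/2$ for every block norm. For $c\ne0$, one can take $2\psi(c)$ to be any maximizer of $\langle c,u\rangle$ over $\|u\|_*\le1$.
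\item[(ii)] We have $\tau=1$ if and only if $q=2$ and the block norm comes from an inner product.
\item[(iii)] If $n=1$ and $\beta>0$, then
\begin{equation}\label{eq:formula}
\frac1\tau=\max_{0\le s\le1}\big(s^{\beta}+(1-s)^{\beta}\big)^{1/q}\big(s^{1/\beta}+(1-s)^{1/\beta}\big)^{1/p}.
\end{equation}
\end{enumerate}
\end{lemma}

For $\beta=0,\,0.1,\,0.5,\,1$, the scalar thresholds are approximately $0.5,\,0.634,\,0.913,\,1$. The constant \eqref{eq:formula} is the norm of the centering operator on $L^q$, computed by \citet{franchetti} and \citet{mori}. Characterizations of inner products in the spirit of (ii) are also known \citep{durier}. We include short proofs. The new point is the role of this constant in optimization.

\begin{algorithm}[ht]
\caption{Momentum with the robust transform}\label{alg}
\begin{algorithmic}[1]
\Require Step size $\alpha>0$, momentum $\gamma\in[0,1)$, $h=1-\gamma$
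\State $\theta_0\gets0$, \ $m_0\gets0$
\For{$t=1$ to $T$}
\State $g_t\gets$ oracle answer at $\theta_{t-1}$
\State $m_t\gets\gamma m_{t-1}+g_t$
\State $\theta_t\gets\theta_{t-1}-\alpha\,\psi(hm_t)$ \Comment{Applied to each block}
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Relation to Prior Methods}

For $n=1$, Algorithm~\ref{alg} is exactly PowerStep \eqref{eq:powerstep} with $\eta=\alpha\lambda h^\beta$, and it is Signum at $\beta=0$. For nuclear-norm blocks and $q=1$, it is Muon with heavy-ball momentum and exact orthogonalization. Robustness in fact determines the signed power.

\begin{proposition}[Uniqueness of the signed power]\label{prop:unique}
Let $n=1$ and let $\varphi:\R\to\R$ act coordinate-wise. Suppose that, in every dimension, $\|c-g\|_q<\tau\|g\|_q$ implies $\langle g,\varphi(c)\rangle>0$. Then $\varphi$ is a positive multiple of $\Phi_\beta$ on $\R\setminus\{0\}$.
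\end{proposition}

\section{Convergence Analysis}

We use the assumptions of \citet{lu}, without the gradient bound and with their two error models combined.

\begin{assumption}[Smoothness]\label{as:smooth}
The objective satisfies $f(0)-\inf f\le\Delta$ and $\|\nabla f(x)-\nabla f(y)\|_q\le L\|x-y\|_p$ for all $x,y$.
\end{assumption}

\begin{assumption}[Inexact oracle]\label{as:oracle}
Let $\bar g_t=\nabla f(\theta_{t-1})$, let $\xi_t=g_t-\bar g_t$, and let $\mathcal F_{t-1}$ be the history before the $t$-th answer. For constants $\sigma,\rho\ge0$,
\[
\big(\E[\|\xi_t\|_q^q\mid\mathcal F_{t-1}]\big)^{1/q}\le\sigma+\rho\|\bar g_t\|_q .
\]
\end{assumption}

For a target gradient norm $\epsilon>0$, the governing quantity is the relative error at the target,
\[
r=\rho+\sigma/\epsilon .
\]

\begin{theorem}[Convergence below the threshold]\label{thm:upper}
Under Assumptions~\ref{as:smooth}--\ref{as:oracle}, suppose $\delta=\tau-r>0$. Run Algorithm~\ref{alg} with any $\gamma\in[0,1)$ and with
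\[
\alpha\le\frac{h\delta\epsilon^{1-\beta}}{256L},\qquad
T\ge\max\Big\{\frac1h,\ \frac{16\Delta}{\alpha\delta\epsilon^q}\Big\}.
\]
Then $\frac1T\sum_{t=1}^T\E\|\bar g_t\|_q^q\le\epsilon^q$. In particular, a uniformly random point $\hat\theta$ among $\theta_0,\dots,\theta_{T-1}$ satisfies $\E\|\nabla f(\hat\theta)\|_q\le\epsilon$.
\end{theorem}

At the largest permitted step size, the second term in the bound on $T$ is $4096L\Delta/(h\delta^2\epsilon^2)$. It depends on neither $d$ nor $n$. For $\rho=0$, the residual is $\tau^{-q}\sigma^q$, about $1.65\,\sigma^q$ at $\beta=0.1$. State quantization also fits the model: the recursion $m_t=\gamma Q(m_{t-1})+g_t$ is the exact recursion with the additional oracle error $\gamma(Q(m_{t-1})-m_{t-1})$. Appendix~\ref{app:upper} contains the proofs of the results stated so far.

\section{Hardness Above the Threshold}

We now restrict attention to strongly convex objectives. Put $L_2=d^{1/p-1/q}L$. Let $\mathcal C_d(L,\Delta,\kappa)$ consist of the functions with $f(0)-\min f\le\Delta$ that are $L_2$-smooth and $(L_2/\kappa)$-strongly convex in the Euclidean norm. Since $\|g\|_q\le d^{1/q-1/2}|g|$ and $|\theta|\le d^{1/2-1/p}\|\theta\|_p$, they all satisfy Assumption~\ref{as:smooth}.

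A \emph{deterministic oracle} is a fixed map $\mathcal O$ with $\|\mathcal O(\theta)-\nabla f(\theta)\|_q\le\sigma+\rho\|\nabla f(\theta)\|_q$ everywhere. An algorithm knows all parameters, queries $\mathcal O$ adaptively at arbitrary points, and outputs an arbitrary point $\hat\theta$.

\begin{theorem}[Exponential lower bound]\label{thm:lower}
Suppose $r>\tau$. There are constants $\kappa,c_*>0$, depending only on $r$, $q$ and the block norm, with the following property. If $L\Delta\ge\kappa\epsilon^2$ and $d$ is sufficiently large, then every randomized algorithm that guarantees
\[
\E\|\nabla f(\hat\theta)\|_q\le\epsilon
\]
for all $f\in\mathcal C_d(L,\Delta,\kappa)$ and all deterministic oracles makes at least $e^{c_*d}$ queries in the worst case.
\end{theorem}

\begin{theorem}[Matching exponential upper bound]\label{thm:search}
Suppose $r<1$, and fix all parameters except $d$. A deterministic algorithm finds a point with $\|\nabla f(\hat\theta)\|_q\le\epsilon$ using $e^{O(d)}$ queries, for every $f\in\mathcal C_d(L,\Delta,\kappa)$ and every deterministic oracle.
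\end{theorem}

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}\toprule
Error at the target & Queries & Attained by\\\midrule
$r<\tau$ & independent of $d$, even for nonconvex $f$ & Algorithm~\ref{alg}\\
$\tau<r<1$ & $e^{\Theta(d)}$ on $\mathcal C_d(L,\Delta,\kappa)$ & fixed-point search\\\bottomrule
\end{tabular}
\caption{The two regimes. The second is empty only in Euclidean geometry.}
\end{table}

For example, with 49\% relative error in $\ell_1$, Signum converges at its noiseless rate up to a constant factor. With 51\%, every algorithm needs exponentially many queries. The threshold $1/2$ also holds for a single $d\times d$ matrix with nuclear-norm error. Theorem~\ref{thm:upper} applies with one block, and composing the $\ell_1$ instances with the diagonal map gives convex hard instances that are $L$-smooth in the spectral norm.

\paragraph{Proof idea.}
We split the blocks into $k$ large groups. Each group has a known direction and a hidden direction, with coordinates $v_j$ and $z_j$. The hidden direction consists of independent copies of a nearly extremal $Y$ from \eqref{eq:tau}. A gradient along it is within relative error about $\tau$ of a vector that is constant on the group. The oracle reports that constant vector, which reveals nothing about the hidden direction. All queries therefore have $z\approx0$.

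Convexity constrains how the $v$-gradient depends on $v$. It places almost no constraint on how the $z$-gradient depends on $v$: along $z=0$, this can approximate any bounded Lipschitz vector field. We choose the displacement field of a hard Brouwer map. The algorithm then sees a fixed-point problem and must solve it to make progress. Appendix~\ref{app:lower} gives the details.

\section{Discussion and Conclusion}

The residual of PowerStep under biased errors is unavoidable, and its exact size is set by the geometry. Second moments, additional buffers and unlimited computation cannot reduce it without exponentially many queries. Proposition~\ref{prop:unique} also interprets the exponent: $\Phi_\beta$ is the one coordinate-wise transform that is optimally robust to errors in $\ell_{1+\beta}$.

The lower bound concerns worst-case errors and gradient-only access. It does not apply to unbiased noise, which can be averaged away, or to methods with exact function values. Its constants $\kappa$ and $1/c_*$ are large, although independent of $d$. The boundary $r=\tau$ and the optimal dependence of Theorem~\ref{thm:upper} on $\tau-r$ remain open.

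\appendix
\section{Complete Convergence Proofs}\label{app:upper}

Write $S(g,c)=\tau^q\|g\|^q-\|g-c\|^q$. By \eqref{eq:tau}, $\E S(Y,c)\le0$ for every finitely supported $Y$ of mean zero.

\subsection{Transform and Threshold}

\begin{proof}[Proof of Lemma~\ref{lem:psi}]
For $c=0$, the choice $\psi(0)=0$ works because $\tau\le1$. Fix $c\ne0$. The convex hull of $\{(g,S(g,c)):g\in\R^n\}$ is disjoint from the ray $\{0\}\times(0,\infty)$. Separation gives $(y,b)\ne0$ with
\[
\langle y,g\rangle+bS(g,c)\le bs\qquad\text{for all }g\in\R^n,\ s>0 .
\]
Thus $b\ge0$, and $b=0$ would force $y=0$. Letting $s\downarrow0$ shows that $-y/b$ satisfies \eqref{eq:align}.

For any solution $\psi(c)$ of \eqref{eq:align}, take $g=-\|c\|e$ with $\|e\|=1$. This gives $\langle e,\psi(c)\rangle\le2^q\|c\|^\beta$, which is the norm bound. The solutions form a nonempty compact convex set with closed graph in $c\neq0$, so choosing the one of least Euclidean norm defines a Borel map.

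For $n=1$, put $\lambda=\psi(1)$. Then $\lambda\le4$, and $g=c=1$ gives $\lambda\ge\tau^q\ge1/4$. Multiplying $\lambda g/c\ge S(g/c,1)$ by $|c|^q$ proves \eqref{eq:align} for $\lambda\Phi_\beta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:value}]
(i) Let $\|c\|=1$. Let $Y=c$ with probability $1-s$ and $Y=-(1-s)c/s$ with probability $s$. Then $\E Y=0$, $\E\|Y-c\|=1$ and $\E\|Y\|=2(1-s)$. Letting $s\downarrow0$ gives $\tau=1/2$. For any $c$ and any maximizer $u$ as in the statement,
\[
\langle g,u\rangle\ge\|c\|-\|g-c\|\ge\|g\|-2\|g-c\| .
\]

(ii) For an inner product and $q=2$, we have $\E\|Y-c\|^2=\E\|Y\|^2+\|c\|^2$, so $\tau=1$. Conversely, suppose $\tau=1$. Let $g$ be a differentiability point of $N=\|\cdot\|^q$; almost every point is one. Applying \eqref{eq:align} at $sg$ gives
\[
s\langle g,\psi(c)\rangle\ge|s|^q\big(N(g)-N(g-c/s)\big)=\Phi_\beta(s)\big(\langle\nabla N(g),c\rangle+o(1)\big)\qquad(s\to\pm\infty).
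\]
If $q<2$, this forces $\psi(c)=0$, contradicting \eqref{eq:align} at $g=c\ne0$. Hence $q=2$ and $\langle\nabla N(g),c\rangle=\langle g,\psi(c)\rangle$. So $\nabla N$ agrees almost everywhere with a linear map. Euler's identity $N(g)=\frac12\langle\nabla N(g),g\rangle$ and continuity show that $N$ is a quadratic form.

(iii) Every finitely supported mean-zero law on $\R$ is a mixture of mean-zero laws on at most two points. For fixed $c$, both moments in \eqref{eq:tau} are linear in the law, so two-point laws suffice. After scaling, $Y=1-s$ with probability $s$ and $Y=-s$ otherwise. Then
\[
\E|Y|^q=s(1-s)\big(s^\beta+(1-s)^\beta\big).
\]
The two values of $Y-c$ are arbitrary numbers differing by $1$. H\"older's inequality and its equality case therefore give
\[
\min_c(\E|Y-c|^q)^{1/q}=\big(s^{-1/\beta}+(1-s)^{-1/\beta}\big)^{-1/p}
=\frac{(s(1-s))^{1/q}}{\big(s^{1/\beta}+(1-s)^{1/\beta}\big)^{1/p}} .
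\]
Dividing proves \eqref{eq:formula}. The expression there equals $1$ at both endpoints. For $1<q<2$, part (ii) thus shows that the infimum in \eqref{eq:tau} is attained, necessarily with $c\ne0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unique}]
The hypothesis says that $\sum_iS(g_i,c_i)>0$ implies $\sum_ig_i\varphi(c_i)>0$. The convex cone generated by the points $(g\varphi(c),S(g,c))\in\R^2$ therefore misses the open quadrant $(-\infty,0)\times(0,\infty)$. Indeed, a combination in that quadrant could be given rational, and then integer, coefficients.

Separation yields $b_1,b_2\ge0$, not both zero, with $b_1g\varphi(c)\ge b_2S(g,c)$ for all $g,c$. The case $g=c=1$ shows that $\varphi(1)>0$ and $b_1>0$. The case $g=-1$, $c=1$ then shows that $b_2>0$. After positive rescaling, $\varphi$ satisfies \eqref{eq:align}. Hence, for each $c\ne0$, the number $\lambda=\varphi(c)/\Phi_\beta(c)$ satisfies $\lambda g\ge S(g,1)$ for all $g$.

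Only one number does so. For $q=1$, taking $g=1$ and $g\to-\infty$ gives $\lambda=1/2$. For $q=2$, we have $S(g,1)=2g-1$, so $\lambda=2$. For $1<q<2$, scale an extremal pair in \eqref{eq:tau} to have $c=1$. Then $\E S(Y,1)=0=\E\lambda Y$, so $\lambda y=S(y,1)$ on the support of $Y$, and this determines $\lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Put $u_t=\psi(hm_t)$ and $e_t=hm_t-\bar g_t$. Lemma~\ref{lem:psi} gives $\|u_t\|_p\le4\|hm_t\|_q^\beta$, with $0^0=1$. Since $2\beta\le q$, induction shows that $m_t$ has a finite $q$-th moment and that $u_t$, $\theta_t$ and $\bar g_{t+1}$ have finite second moments. For a random sequence $x$, define the norm
\[
[x]=\Big(\frac1T\sum_{t=1}^T\E\|x_t\|_q^q\Big)^{1/q},
\]
and let $G=[\bar g]$, $D=[e]$ and $M=[hm]\le G+D$.

\paragraph{Descent.}
Smoothness gives $f(\theta_t)\le f(\theta_{t-1})-\alpha\langle\bar g_t,u_t\rangle+\frac12L\alpha^2\|u_t\|_p^2$. Summing \eqref{eq:align} over blocks gives $\langle\bar g_t,u_t\rangle\ge\tau^q\|\bar g_t\|_q^q-\|e_t\|_q^q$. We average over $t$ and apply Jensen's inequality with $2\beta\le q$ to obtain
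\begin{equation}\label{eq:descent}
\tau^qG^q-D^q\le\frac{\Delta}{\alpha T}+8L\alpha M^{2\beta}.
\end{equation}

\paragraph{Tracking.}
We use the standard momentum error recursion \citep{cutkosky}. We have $e_1=h\xi_1-\gamma\bar g_1$ and $e_t=\gamma e_{t-1}+h\xi_t-\gamma(\bar g_t-\bar g_{t-1})$, so
\[
e_t=h\sum_{j=0}^{t-1}\gamma^j\xi_{t-j}-\gamma^t\bar g_1-\sum_{j=1}^{t-1}\gamma^j(\bar g_{t-j+1}-\bar g_{t-j}).
\]
Assumption~\ref{as:oracle} gives $[\xi]\le\sigma+\rho G$. Assumption~\ref{as:smooth} gives $\|\bar g_1\|_q\le\sqrt{2L\Delta}$ and $\|\bar g_{t+1}-\bar g_t\|_q\le4L\alpha\|hm_t\|_q^\beta$. Delaying a sequence and padding it with zeros does not increase $[\,\cdot\,]$. By Minkowski's and Jensen's inequalities,
\begin{equation}\label{eq:track}
D\le\sigma+\rho G+\frac{\sqrt{2L\Delta}}{(hT)^{1/q}}+\frac{4L\alpha}{h}M^\beta .
\end{equation}

\paragraph{Conclusion.}
Suppose that $G>\epsilon$. Then $\sigma+\rho G\le(\tau-\delta)G$. Our parameters satisfy $hT\ge\max\{1,4096L\Delta/(\delta\epsilon)^2\}$, so the third term of \eqref{eq:track} is at most $\delta G/4$. The fourth is at most $\frac{\delta}{64}\epsilon^{1-\beta}M^\beta\le\frac\delta{64}(G+D)$. Hence
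\[
D\le\big(\tau-\tfrac34\delta\big)G+\tfrac{\delta}{64}(G+D).
\]
This excludes $D\ge G$. Consequently $M\le2G$ and $D\le(\tau-\delta/2)G$. The left side of \eqref{eq:descent} is then at least $\tau^{\beta}\delta G^q/2\ge\delta G^q/4$. Its right side is at most $\delta\epsilon^q/16+\delta G^q/8<\delta G^q/4$. This contradiction proves $G\le\epsilon$.\hfill$\square$

\section{Complete Hardness Proofs}\label{app:lower}

\paragraph{Normalized coordinates.}
For $x,y\in(\R^n)^d$, write
\[
(x,y)=\frac1d\sum_i\langle x_i,y_i\rangle,\qquad |x|_E=(x,x)^{1/2},\qquad
|x|_Q=\Big(\frac1d\sum_i\|x_i\|^q\Big)^{1/q}\le|x|_E .
\]
We use the same notation on $\R^k$, averaging over its $k$ scalar entries, and $\grad$ denotes gradients with respect to $(\cdot,\cdot)$. If $f(\theta)=F(x)$ with $x=d^{1/p}\theta$, then $\nabla f=d^{-1/q}\grad F$, so $\|\nabla f\|_q=|\grad F|_Q$. Oracle errors transform in the same way. Moreover, $f\in\mathcal C_d(L,\Delta,\kappa)$ exactly when $F$ has initial gap at most $\Delta$ and is $L$-smooth and $(L/\kappa)$-strongly convex in $|\cdot|_E$.

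\subsection{The Fixed-Point Problem}

We use the following published lower bound. It comes from the Euclidean embedding of path-following problems in \citet[Section~4]{rubinstein} and the randomized path-following bound of \citet{babichenko}. Both build on \citet{hirsch}.

\begin{theorem}[Babichenko; Rubinstein]\label{thm:brouwer}
There are absolute constants $\epsilon_0\in(0,1)$ and $c_0,\Lambda_0>0$ such that the following holds for all large $k$. Suppose a randomized algorithm has query access to a map $\phi:[-1,1]^k\to[-1,1]^k$ that is $\Lambda_0$-Lipschitz in $|\cdot|_E$. If, for every such map, it finds with probability at least $2/3$ a point $u$ with $|u-\phi(u)|_E\le\epsilon_0$, then it makes at least $e^{c_0k}$ queries.
\end{theorem}

Call such a point a \emph{solution}. Given $\phi$, define on the cube
\[
a(u)=\frac{u-\phi(u)}{\max\{|u-\phi(u)|_Q,\ \epsilon_0^2/2\}} .
\]
This field has three properties, with absolute constants $A=4/\epsilon_0^2$ and $\Lambda$.
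\begin{enumerate}
\item[(a)] Its entries are bounded by $A$, and it is $\Lambda$-Lipschitz in $|\cdot|_E$. Indeed, the numerator is bounded and Lipschitz, and the denominator is Lipschitz and bounded below.
\item[(b)] If $u$ is not a solution, then $|a(u)|_Q=1$, because $|y|_E^2\le2|y|_Q$ on $[-2,2]^k$.
\item[(c)] If $u_j=\pm1$, then $u_ja_j(u)\ge0$.
\end{enumerate}

\subsection{The Convex Embedding}

Since $r>\tau$, we can fix a finitely supported $Y$ and a vector $c$ with
\[
\E Y=0,\qquad\E\|Y\|^q=1,\qquad r_0:=(\E\|Y-c\|^q)^{1/q}<r .
\]
Let $K=\max|Y|$. Write a subgradient at $0$ of the convex function $y\mapsto\E\|Y+y\|^q$ as $bw$, where $b\ge0$ and $|w|=1$. Homogeneity gives
\begin{equation}\label{eq:subgrad}
\E\|sY+y\|^q\ge|s|^q+b\,\Phi_\beta(s)\langle w,y\rangle\qquad(s\in\R,\ y\in\R^n).
\end{equation}

We will choose a small $\mu\in(0,1)$, then a large $R$, then a large integer $B$. All three are independent of $k$ and $\phi$. In this subsection and the next, constants in $O(\cdot)$ depend only on $Y$, $c$, $q$ and the block norm.

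\paragraph{Cutoff.}
The following map prevents very large queries from probing the hidden directions. Fix a smooth $\omega_0:\R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$, with $|\omega_0'|\le2$. On $\R^n$ set
\[
\omega(y)=\omega_0\big(\mu\ln(|y|/R)\big),\qquad\omega(0)=1,\qquad\chi(y)=\omega(y)\,y .
\]
Then $\chi$ is smooth and bounded, $\omega(y)=1$ for $|y|\le R$, and the Jacobian satisfies
\begin{equation}\label{eq:jac}
\|D\chi(y)-\omega(y)I\|_{\mathrm{op}}=|y|\,|\nabla\omega(y)|\le2\mu .
\end{equation}
Also $\chi(y)=R\chi_1(y/R)$ for a smooth compactly supported map $\chi_1$ independent of $R$. For fixed $\mu$, the second derivatives of $\chi$ therefore tend uniformly to zero as $R\to\infty$.

\paragraph{Known and hidden coordinates.}
Let $d=kB$, and split the blocks into groups $I_1,\dots,I_k$ of size $B$. Draw independent copies $Y_1,\dots,Y_d$ of $Y$, and define
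\[
v_j(x)=\frac1B\sum_{i\in I_j}\langle w,x_i\rangle,\qquad
z_j(x)=\frac1B\sum_{i\in I_j}\langle Y_i,\chi(x_i)\rangle .
\]
For $v\in\R^k$, let $\bar v$ be its coordinate-wise projection onto $[-1,1]^k$.

\paragraph{Objective.}
On $\R^k\times\R^k$, define the convex function
\begin{equation}\label{eq:H0}
H_0(v,z)=\max_{u\in[-1,1]^k}\Big\{\mu(u,v)-\frac\mu2|u|_E^2+(a(u),z)\Big\}.
\end{equation}
Pairing a displacement field with an auxiliary variable is also the device of \citet{dsz}; here the maximization over $u$ makes the result convex. Let $H$ be the Moreau envelope
\[
H(v,z)=\min_{v',z'}\Big\{H_0(v',z')+\frac{|v-v'|_E^2+|z-z'|_E^2}{2\mu^2}\Big\},
\]
which is convex and $\mu^{-2}$-smooth. Write $\grad H=(H_v,H_z)$. The hard objective is
\[
F(x)=\frac\mu2|x|_E^2+H\big(v(x),z(x)\big).
\]
For $i\in I_j$, the chain rule gives
\begin{equation}\label{eq:gradF}
(\grad F(x))_i=\mu x_i+(H_v)_j\,w+(H_z)_j\,D\chi(x_i)^{\top}Y_i .
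\end{equation}

\begin{lemma}[Gradient of the envelope]\label{lem:env}
The entries of $H_v$ are bounded by $\mu$, and those of $H_z$ by $A$. If $|z|_E\le\mu^2$, then $|H_z(v,z)-a(\bar v)|_E=O(\mu)$.
\end{lemma}
\begin{proof}
The gradient of $H$ at $(v,z)$ is a subgradient of $H_0$ at the proximal point $(v',z')=(v,z)-\mu^2\grad H(v,z)$. It is therefore a convex combination of vectors $(\mu u,a(u))$, where $u$ attains the maximum \eqref{eq:H0} at $(v',z')$. This proves the entrywise bounds. If $|z|_E\le\mu^2$, they imply $|v'-v|_E\le\mu^3$ and $|z'|_E\le(1+A)\mu^2$.

The first two terms in \eqref{eq:H0} form a $\mu$-strongly concave function of $u$, maximized over the cube at $\bar v'$. Comparing a maximizer $u$ with $\bar v'$ gives
\[
\frac\mu2|u-\bar v'|_E^2\le(a(u)-a(\bar v'),z')\le\Lambda|u-\bar v'|_E\,|z'|_E .
\]
Hence $|u-\bar v|_E\le2\Lambda(1+A)\mu+\mu^3$. Property (a) finishes the proof.
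\end{proof}

\begin{lemma}[Strong convexity and smoothness]\label{lem:reg}
For sufficiently large $R$ and every realization of the $Y_i$, the function $F$ is $(\mu/2)$-strongly convex and $L_0$-smooth, and $F(0)-\min F\le\Delta_0$. Here $L_0=O(\mu^{-2})$ and $\Delta_0=O(\mu^{-1})$.
\end{lemma}
\begin{proof}
Let $P=(v,z)$ and $J=H\circ P$. By \eqref{eq:jac} and Jensen's inequality, $P$ is $(1+3K)$-Lipschitz. The remainder $J(x')-J(x)-(\grad J(x),x'-x)$ is the sum of two terms. The first is
\[
H(P(x'))-H(P(x))-\big(\grad H(P(x)),P(x')-P(x)\big),
\]
which lies between $0$ and $\frac12\mu^{-2}(1+3K)^2|x'-x|_E^2$. Since $v$ is linear, the second is
\[
\frac1d\sum_j\sum_{i\in I_j}(H_z)_j\big\langle Y_i,\ \chi(x_i')-\chi(x_i)-D\chi(x_i)(x_i'-x_i)\big\rangle .
\]
We have $|(H_z)_j|\,|Y_i|\le AK$. For large $R$, Taylor's theorem bounds the second term in absolute value by $\frac\mu4|x'-x|_E^2$. Adding the quadratic part of $F$ proves strong convexity and smoothness. Finally, \eqref{eq:gradF} gives $|\grad F(0)|_E=O(1)$, and strong convexity gives $F(0)-\min F\le|\grad F(0)|_E^2/\mu$.
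\end{proof}

\subsection{An Answer That Reveals Nothing}

Define
\[
o(x)_i=\mu x_i+\omega(x_i)\,a_j(\bar v(x))\,c\qquad(i\in I_j).
\]
This vector is computed with one query to $\phi$, and it does not depend on the $Y_i$.

\begin{lemma}[Hiding]\label{lem:hide}
For sufficiently large $R$ and $B$, there is $c_1>0$, independent of $k$, $\phi$ and $x$, with the following property. If $x$ is fixed and $\bar v(x)$ is not a solution, then with probability at least $1-3e^{-c_1k}$,
\[
|\grad F(x)-o(x)|_Q\le r_0+O(\mu)\qquad\text{and}\qquad|\grad F(x)|_Q\ge1-O(\mu).
\]
\end{lemma}
\begin{proof}
Write $a=a(\bar v(x))$, so that $|a|_Q=1$ by (b). We use three concentration events.

\emph{The hidden coordinates are small.} Let $K'=K\sup|\chi|$. The variables $z_j(x)$ are independent and bounded by $K'$. Since $\E Y=0$, they satisfy $\E z_j^2\le K'^2/B$. Choose $B\ge2K'^2/\mu^4$. Hoeffding's inequality, applied to the $z_j^2$, gives $|z(x)|_E\le\mu^2$ except with probability $e^{-c_1k}$. On this event, \eqref{eq:jac}, \eqref{eq:gradF} and Lemma~\ref{lem:env} give
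\[
|\grad F(x)-g^\circ|_E=O(\mu),\qquad\text{where }g_i^\circ=\mu x_i+\omega(x_i)a_jY_i\quad(i\in I_j).
\]
It remains to prove both claims for $g^\circ$.

\emph{The error is small.} The quantity
\[
|g^\circ-o(x)|_Q^q=\frac1d\sum_j\sum_{i\in I_j}\omega(x_i)^q|a_j|^q\|Y_i-c\|^q
\]
is an average of independent bounded variables, with mean at most $r_0^q$. Except with probability $e^{-c_1k}$, it is at most $r_0^q+\mu^q\le(r_0+\mu)^q$.

\emph{The gradient is large.} If $|\mu x|_Q\ge AK+1$, then $|g^\circ|_Q\ge1$ by the triangle inequality. Assume $|\mu x|_Q<AK+1$. By Markov's inequality and equivalence of norms on $\R^n$, we can choose $R$ so large that at most a fraction $\mu^2$ of the blocks have $|x_i|>R$. The vector $g'_i=\mu x_i+a_jY_i$ then satisfies $|g'-g^\circ|_E\le AK\mu$. Averaging \eqref{eq:subgrad} over the blocks gives
\[
\E|g'|_Q^q\ \ge\ |a|_Q^q+\frac{b\mu}{k}\sum_j\Phi_\beta(a_j)\,v_j(x)\ \ge\ 1-bA\mu .
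\]
For the last step, a term with $|v_j|\le1$ is at least $-A$, and a term with $|v_j|>1$ is nonnegative by (c).

The independent variables $\|g_i'\|^q$ range over intervals of length at most $2qAK(\|\mu x_i\|+AK)^\beta$. Since $2\beta\le q$ and $|\mu x|_Q<AK+1$, the squares of these lengths sum to $O(d)$. Hoeffding's inequality gives $|g'|_Q^q\ge1-(bA+1)\mu$ except with probability $e^{-c_1k}$. Hence $|g^\circ|_Q\ge1-O(\mu)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Choose $\epsilon_*\in(r_0/r,1)$. Take $\mu$ so small that the conclusions of Lemma~\ref{lem:hide} imply
\begin{equation}\label{eq:good}
|\grad F(x)-o(x)|_Q\le r\epsilon_*\qquad\text{and}\qquad|\grad F(x)|_Q\ge\frac{1+\epsilon_*}{2}.
\end{equation}
Then fix $R$ and $B$. We first treat $\epsilon=\epsilon_*$ and $d=kB$.

As in lower bounds for erroneous value oracles \citep{singer}, the oracle gives an uninformative answer whenever that answer is accurate. Set $\mathcal O(x)=o(x)$ if \eqref{eq:good} holds at $x$, and $\mathcal O(x)=\grad F(x)$ otherwise. Wherever the error is nonzero, it is at most $r\epsilon_*=\sigma+\rho\epsilon_*\le\sigma+\rho|\grad F(x)|_Q$. So $\mathcal O$ is a valid deterministic oracle for every $\phi$ and every realization of the $Y_i$.

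Suppose an algorithm makes at most $N$ queries and achieves $\E|\grad F(\hat x)|_Q\le\epsilon_*$ on all these instances. Given $\phi$, simulate the algorithm by answering each query $x$ with $o(x)$. Treat its output as one more query, and declare success if some $\bar v(x)$ is a solution. The simulation makes at most $N+1$ queries to $\phi$. Let $P_\phi$ be its success probability.

The simulated queries are independent of the $Y_i$. Condition on a random seed for which the simulation fails. By Lemma~\ref{lem:hide}, all its queries satisfy \eqref{eq:good} except with probability $3(N+1)e^{-c_1k}$. When they do, induction on the queries shows that the true run with $\mathcal O$ coincides with the simulation. Its output then has gradient norm at least $(1+\epsilon_*)/2$. Averaging over the seed and the $Y_i$ gives
\[
\epsilon_*\ge\frac{1+\epsilon_*}{2}\Big(1-P_\phi-3(N+1)e^{-c_1k}\Big).
\]
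With $P_0=(1-\epsilon_*)/(1+\epsilon_*)$, this says $P_\phi+3(N+1)e^{-c_1k}\ge P_0$. So either $N+1\ge P_0e^{c_1k}/6$, or $P_\phi\ge P_0/2$ for every $\phi$. In the second case, $\lceil4/P_0\rceil$ independent simulations find a solution with probability at least $2/3$, and Theorem~\ref{thm:brouwer} gives $\lceil4/P_0\rceil(N+1)\ge e^{c_0k}$. Since $B$ is a constant, $N\ge e^{\Omega(d)}$ in both cases.

For general large $d$, take $k=\lfloor d/B\rfloor$ and return to the coordinates $\theta$. On the remaining blocks, add a centered quadratic with the same strong convexity constant, and report its gradient exactly. This leaves the error unchanged and can only increase the gradient norm. Since $d\le2kB$, the instances lie in $\mathcal C_d(2L_0,\Delta_0,4L_0/\mu)$ by Lemma~\ref{lem:reg}.

For general $\epsilon$ and $L$, replace $f(\theta)$ by $(s_1/s_2)f(s_2\theta)$, where $s_1=\epsilon/\epsilon_*$ and $2L_0s_1s_2=L$. Gradients and errors are multiplied by $s_1$, the condition number is unchanged, and the gap is at most $2L_0\Delta_0s_1^2/L$. The theorem follows with $\kappa=\max\{4L_0/\mu,\ 2L_0\Delta_0/\epsilon_*^2\}$.\hfill$\square$

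\subsection{Proof of Theorem~\ref{thm:search}}

Write $g=\grad F$. By strong convexity and smoothness, $g$ is a homeomorphism of $\R^{nd}$ with
\[
(L/\kappa)|x-y|_E\le|g(x)-g(y)|_E\le L|x-y|_E .
\]
Let $s=(1-r)\epsilon/(4L)$, and let $\mathcal N$ be a maximal $s$-separated set in $|\cdot|_E$ that contains $0$. For $y\in\mathcal N$, let $B_y$ be the open ball of radius $2s$ about $y$. Since $\rho<1$ and $\sigma=(r-\rho)\epsilon$, every $x\in B_y$ satisfies
\begin{equation}\label{eq:net}
|\mathcal O(y)-g(x)|_Q\le\sigma+\rho|g(x)|_Q+4Ls=(1-\rho)\epsilon+\rho|g(x)|_Q .
\end{equation}

\paragraph{Exploration.}
Put $W=\max\{\epsilon,\sqrt{2L\Delta}\}$. The algorithm first queries $0$. Whenever a queried point $y$ has $|\mathcal O(y)|_Q\le2W$, it \emph{expands} $y$ by querying all new points of $\mathcal N$ within distance $4s$. There are at most $9^{nd}$ of them. The set $U=\{x:|g(x)|_Q\le W\}$ is connected and contains $0$. By \eqref{eq:net}, a queried point $y$ is expanded if $B_y$ meets $U$. These balls form an open cover of $U$, so connectedness implies that all their centers are queried.

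An expanded point satisfies $|g(y)|_Q\le(2W+\sigma)/(1-\rho)$. The gradients of expanded points are $(Ls/\kappa)$-separated, so the open cubes of side $Ls/(\kappa\sqrt n)$ centered at them are disjoint. These cubes lie in an $\ell_1$ ball of $\R^{nd}$ of radius $O(d)$, whose volume is $O(d)^{nd}/(nd)!=e^{O(d)}$. Exploration therefore stops after $e^{O(d)}$ queries.

\paragraph{Output.}
On the union of the queried balls, let $\tilde g(x)$ be the average of the answers $\mathcal O(y)$ with weights proportional to $(2s-|x-y|_E)_+$. This map is continuous and known to the algorithm, and it satisfies \eqref{eq:net} in place of $\mathcal O(y)$. Hence $\zeta\mapsto\zeta-\tilde g(g^{-1}(\zeta))$ maps the ball $\{|\zeta|_Q\le\epsilon\}$ into itself. By Brouwer's theorem, $\tilde g$ has a zero. The algorithm outputs any zero $\hat x$. There \eqref{eq:net} reads $|g(\hat x)|_Q\le(1-\rho)\epsilon+\rho|g(\hat x)|_Q$, so $|g(\hat x)|_Q\le\epsilon$.\hfill$\square$

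\end{document}
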